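# Nonmyopic Informative Path Planning without a Base Station

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot that monitors a changing environment needs one path for every timestep. If all of these paths start and end at one base station, a single-step planner with approximation factor $\alpha$ can be converted into a nonmyopic planner with factor $O(\alpha)$, however long the horizon. We ask what this conversion costs when the robot may instead stop at any of $p$ stations and continue from there. We show that the loss remains independent of the horizon. For a total travel budget we obtain the factor $O(\alpha+\log^2p)$. This gives a polynomial-time $O(\log^2 n)$-approximation on $n$ locations with no base station at all. For per-timestep budgets we obtain $O(\alpha+\log p\log\log p)$ in quasi-polynomial time. Under a standard complexity assumption, a loss of $\log^{1-\delta}p$ is unavoidable, even with an exact single-step planner.

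## Introduction

Monitoring tasks often run for a long time over a small set of locations. Readings taken at different times are correlated, so the paths for different timesteps should be planned together. For such tasks we want guarantees that depend on the number of locations $n$, but not on the horizon $T$.

Meliou *et al.* (2007) obtained such a guarantee. Their greedy algorithm calls a single-step planner as a black box, and loses only a constant factor over it. They assume that every path is a tour through one base station, and remark, without details, that their algorithms extend to robots that need not return there.

For the horizon-free guarantee, this extension is not routine. Tours through a common base can be chosen independently and in any order. Without the base, each path determines where the next one starts. One can still treat the whole plan as one path in a time-expanded graph, but the best known polynomial-time factor is then $O(\log nT)$ (Belgi & Nutov 2026). Parking at the best location forever is horizon-free, but is only an $n$-approximation.

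In this paper, we determine how much of the guarantee depends on the base station. We let the robot stop between timesteps at any of $p$ *stations*. The case $p=1$ is the original setting, and $p=n$ removes the restriction. Our contributions are:

- A conversion of any single-step planner into a nonmyopic one, with factor $O(\alpha+\log^2p)$ for every horizon.
- The sharper factor $O(\alpha+\log p\log\log p)$ when each timestep has its own budget.
- Lower bounds showing that the second factor is nearly optimal, and that the minimum-cost guarantee of Meliou *et al.* does not extend even to two stations.

## The Multi-Station Planning Problem

We are given $n$ locations $\mathcal V$, a set $\mathcal Z\subseteq\mathcal V$ of $p$ stations, and timesteps $1,\dots,T$. Step $t$ has its own, possibly asymmetric, distances $d_t:\mathcal V\times\mathcal V\to[0,\infty]$, with $d_t(v,v)=0$. Moves of infinite length are forbidden. We call the moment after step $t$ *night* $t$.

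A *plan* consists of stations $z_0,\dots,z_T$ and, for each $t$, a path $\mathcal P_t$ from $z_{t-1}$ to $z_t$. Paths may repeat locations, and the robot may be deployed at any station $z_0$. Costs $C(\cdot)$ are measured by $d_t$ and summed over steps. In particular, waiting at a station is free.

A plan observes $(v,t)$ if $\mathcal P_t$ visits $v$. Informativeness is a monotone submodular function $f$ on $\mathcal V\times\{1,\dots,T\}$ with $f(\emptyset)=0$, given by a value oracle. We write $f(X\mid A)=f(X\cup A)-f(A)$ and call $A$ the *context*. We maximize $f$ under one of two constraints:

- a *total budget*, $\sum_tC(\mathcal P_t)\le B$, as in Meliou *et al.*;
- *per-timestep budgets*, $C(\mathcal P_t)\le B_t$, as for a robot that recharges at stations.

The *black box* receives a step, two stations, a budget and a monotone submodular function. Among the paths of that step that join the two stations within the budget, it returns one with at least $1/\alpha$ of the best value. We assume $\alpha\le n$, which is achieved by visiting the best single location. Logarithms are binary, and at least one in asymptotic bounds.

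## Nonmyopic Planning Algorithm

We first show that every plan is, up to half of its value, built from $O(\log p)$ nested levels, each with a base station of its own. We then give a planner that loses little per level.

### Nested base stations

A *route* from $(u,s)$ to $(v,t)$ is a partial plan that leads from station $u$ on night $s$ to station $v$ on night $t$. It may be empty. It is a *loop* if $u=v$. Some steps of a route are *marked*. When a route appears as an argument of $f$ or as a context, it stands for the observations of its marked steps. Its cost counts all steps.

A route has *height* $0$ if at most one step is marked. It has height at most $h$ if, for some station $z$, it can be cut at zero or more nights spent at $z$ into routes of height at most $h-1$. Let $k=\lceil4\sum_{i\le p}1/i\rceil=O(\log p)$.

**Lemma 1** *Every plan has a marking of height at most $k$ that retains at least half of its value.*

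Let $\mathcal H_h$ be the class of routes of height at most $h$. For classes of routes, let $\mathcal O_1\mathcal O_2$ denote their concatenations, and let $\mathcal O^*$ denote the concatenations of any number of loops from $\mathcal O$. Then

$$\mathcal H_h\subseteq\mathcal H_{h-1}\,\mathcal H_{h-1}^*\,\mathcal H_{h-1}.\tag{1}$$

We call a class *closed* if prepending unmarked waiting steps to a member gives a member. By induction, $\mathcal H_h$ and $\mathcal H_h^*$ are closed.

The middle term of (1) resembles the single-station problem, except that a tour may last many steps. We cannot afford to lose a constant factor on it, since over $k$ levels this would become a power of $p$.

### Planners

Consider a total budget. If $B=0$, forbid all moves of positive length and take any positive budget. Scale distances so that $B=T$. Guess $W$ with $OPT/2<W\le OPT$, replace $f$ by $\min(f,W)$, and scale $f$ so that $W=36T$. Put $\epsilon=1/(15k)$ and

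$$\mathrm{score}_K(S\mid A)=Kf(S\mid A)-C(S),\qquad \hat C(O)=C(O)+\#\{\text{marked steps of }O\}.$$

A *planner* is started at some $(u,s)$ with a context $A$. It advances one night at a time, and on night $t$ it reports routes from $(u,s)$ to nodes $(v,t)$. It has *quality* $(K,\gamma)$ for a class $\mathcal O$ if the following holds. For every $O\in\mathcal O$ from $(u,s)$ to $(v,t)$ with $C(O)\le B$, it reports a route $S$ to $(v,t)$ with

$$\mathrm{score}_K(S\mid A)\ \ge\ f(O\mid A)-\gamma\,\hat C(O).\tag{2}$$

Increasing $K$ or $\gamma$ preserves (2). We will always have $1\le\gamma\le6$. Let

$$K^+=(1+5\epsilon)(K+1/\epsilon),\qquad\gamma^+=(1+5\epsilon)\gamma.$$

We build planners in three ways.

**Base.** At each step, call the black box on $f(\cdot\mid A)$ for all pairs of stations and all budgets $\min(2^i,B)$, $i\ge0$. Each path found so far is marked, and is completed to a candidate for $(v,t)$ by cheapest unmarked routes before and after it. The cheapest unmarked route to $(v,t)$ is also a candidate. Report the candidate of largest $\mathrm{score}_\alpha$.

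**Join.** We are given planners $\Pi_1,\Pi_2$ of quality $(K,\gamma)$. Let the *grid* consist of $0$ and the numbers $\pm\epsilon(1+\epsilon)^i$, $i\ge0$, of magnitude at most $100T$. Run $\Pi_1$. For each station $z$ and grid value $x$, wait for the first night on which its route $S_1$ to $z$ has $\mathrm{score}_K(S_1\mid A)\ge x$. Then start a copy of $\Pi_2$ there, with context $A\cup S_1$. The candidates for $(v,t)$ are the resulting concatenations and the cheapest unmarked route. Report the one of largest $\mathrm{score}_{K^+}$.

**Repeat.** Given a planner $\Pi$ of quality $(K,\gamma)$, Algorithm 1 maintains one sequence of loops $R(t)$ at the starting station, with a value $V(t)$. A new loop may displace earlier ones. Each accepted loop raises $V$ by a bonus proportional to its information, and this limits the total information that is ever displaced. Copies of $\Pi$ run only from a few checkpoints. Here $J=\lceil\log((K+1/\epsilon)W)\rceil$.

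Algorithm 1 $Repeat(\Pi,z,s_0,A)$

```
R(s0) = empty route;  V(s0) = 0
for t = s0+1 ... T do
  for j = 0 ... J, and each multiple x ≥ 0 of ε·2^j
                   with V(t-1) - 2^(j+1) ≤ x ≤ V(t-1) do
    s = first night with V(s) ≥ x
    S = route to (z,t) reported by the copy of Π
        started at (z,s) with context A ∪ R(s)
    (s,S) makes the offer V(s) + score_K(S | A ∪ R(s))
  end for
  if the best offer y, made by (s,S), exceeds V(t-1) then
    R(t) = R(s) followed by S;  V(t) = y + f(S | A ∪ R(s)) / ε
  else
    R(t) = R(t-1) followed by unmarked waiting;  V(t) = V(t-1)
  end if
  report R(t) for (z,t)
end for
```

Following (1), one Repeat and two Joins turn a planner for $\mathcal H_{h-1}$ into one for $\mathcal H_h$. We do this $k$ times, and cut the final route into pieces that fit the budget.

**Theorem 1** *For a total budget $B$, a deterministic algorithm returns a plan of cost at most $B$ and value $OPT/O(\alpha+\log^2p)$. It makes at most $T\,(p\log nT)^{O(\log p)}$ calls to the black box. Its remaining running time is within a polynomial factor of this bound.*

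For $p=1$ this recovers the factor $O(\alpha)$. The running time is polynomial for long horizons, while for short horizons the time-expanded graph is already good enough. Combining the two cases gives:

**Corollary 1** *The total budget problem has a deterministic polynomial-time $O(\log n+\log^2p)$-approximation. With no base station, the factor is $O(\log^2n)$ for every horizon.*

## Near-Optimal Planning with Per-Timestep Budgets

Algorithm 1 adds $1/\epsilon=\Theta(\log p)$ to the factor at each level. With per-timestep budgets no cost has to be carried between steps, and we can do much better. In this section all routes respect the budgets $B_t$, and $f$ is not rescaled.

Fix a station $z$, nights $s_0\le t_0$ and a context $A$. Suppose that $Loop(s,t,A')$ returns a loop $S$ from $(z,s)$ to $(z,t)$ with $Kf(S\mid A')\ge f(O\mid A')$ for every such loop $O\in\mathcal O$. We compete with $\mathcal O^*$ in two passes.

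The first pass builds a *clock* $V$, which bounds the information available between any two nights. The second pass recursively bisects this clock. At each bisection the *default* is that no loop crosses the midpoint, and another candidate wins only if it is better by a factor $1+1/K$. With this rule, a bisection loses nothing unless a loop of the optimal route crosses it. The depth of the recursion therefore does not enter the guarantee.

Algorithm 2 $ClockedRepeat(z,s_0,t_0,A)$

```
G = ∅;  R(s0) = empty route;  V(s0) = 0
for t = s0+1 ... t0 do
  R(t) = R(t-1) followed by unmarked waiting;  V(t) = V(t-1)
  for s = s0 ... t-1 do
    S = Loop(s, t, A ∪ G);  g = f(S | A ∪ G)
    if V(s) + g/2 > V(t) then
      R(t) = R(s) followed by S;  V(t) = V(s) + g;  G = G ∪ S
    end if
  end for
end for
v = V(t0)
for each shift σ in [0,v) do
  place every night t at the point x_t = V(t) + σ
  S_σ = Split([0,2v), s0, t0, A ∪ G)
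end for
return the best of R(t0) and the S_σ under f(· | A)
```

The procedure $Split(I,s,t,A')$ takes a half-open interval $I$ containing $x_s$ and $x_t$. If $|I|\le v/(KT)$, it returns unmarked waiting. Otherwise, if $x_s$ and $x_t$ lie in the same half of $I$, it recurses on that half. In the remaining case, let $c$ be the last night placed in the left half. The candidates are:

- the default: $Split$ on the left half for nights $s$ to $c$, one step of unmarked waiting, and $Split$ on the right half for nights $c+1$ to $t$;
- an alternative for each $s\le a\le c<b\le t$: $Split$ on the left half for $s$ to $a$, $Loop$ for $a$ to $b$, and $Split$ on the right half for $b$ to $t$.

Each call receives as context $A'$ together with the earlier parts of its candidate. $Split$ returns the best alternative if its value under $f(\cdot\mid A')$ exceeds $1+1/K$ times that of the default. Otherwise it returns the default.

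As $\sigma$ varies, each point crosses $O(KT)$ boundaries of the smallest intervals. Hence only $O(KT^2)$ shifts behave differently, and we try one of each kind.

**Theorem 2** *For per-timestep budgets, a deterministic algorithm returns a feasible plan of value $OPT/O(\alpha+\log p\log\log p)$, using $(nT)^{O(\log p\,\log nT)}$ operations and black box calls.*

## Limits of the Conversion

Some dependence on $p$ is necessary. Moreover, the NSTIP problem of Meliou *et al.*, which minimizes cost subject to constraints $f_t(\mathcal P_{1:t})\ge k_t$, becomes inapproximable as soon as there is a second station. Both facts follow from known hardness results.

**Theorem 3** *(a) Fix $\delta>0$. Unless NP has quasi-polynomial Las Vegas algorithms, no quasi-polynomial algorithm achieves the factor $O(\log^{1-\delta}p)$, for either kind of budget, even when $\alpha=1$.*

*(b) Fix $\eta<1/8$ and let $n=p=2$. Unless P = NP, no polynomial-time algorithm meets a $1-\eta$ fraction of the NSTIP constraints at a cost within any finite factor of the optimum.*

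The covering algorithm of Meliou *et al.* merges several plans into one, and this is the step that needs the base station. Its argument does survive for a fleet. If one robot can meet the constraints at cost $B$, then applying Theorem 1 repeatedly to residual functions meets a $1-\eta$ fraction of $\sum_tk_t$ with $O((\alpha+\log^2p)\log(1/\eta))$ robots of cost at most $B$ each.

## Related Work

The closest work is that of Meliou *et al.* (2007), whose model and black box viewpoint we adopt. Singh *et al.* (2009) give a similar conversion from one robot to several. In both settings the paths being combined do not constrain each other.

For submodular orienteering on $N$ vertices, Chekuri & Pál (2005) obtained the factor $O(\log N)$ in quasi-polynomial time. Planning each part conditionally on the earlier parts, as in Join and $Split$, is their idea. In polynomial time, Rohwedder & Zenklusen (2026) obtained $O(N^\delta)$ and Rohwedder (2026) a subpolynomial factor. Belgi & Nutov (2026), building on work of Hajiaghayi and Yun, reached a factor logarithmic in the number of vertices on the optimal walk. All of these bounds grow with $T$ in our setting. Corollary 1 improves on the last one when $\log T$ dominates $\log n+\log^2p$. Theorems 1 and 2 also benefit from any better single-step planner.

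Several of our tools come from other areas. Lemma 1 uses the depth analysis of randomized search trees (Seidel & Aragon 1996), and our notion of height resembles that of factorization forests (Simon 1990). Charging displaced items to the improvement that displaced them is standard in streaming submodular matching (Chakrabarti & Kale 2015; Levin & Wajc 2021). The checkpoints follow smooth histograms (Braverman & Ostrovsky 2007), and the shifted bisection follows Arora (1998).

## Conclusions

We showed that horizon-free nonmyopic planning does not require a base station. It is enough that the robot can wait where it stops. With per-timestep budgets and quasi-polynomial time, the price of $p$ stations is $\log^{1\pm o(1)}p$. With a total budget, or in polynomial time, our bounds leave a gap between $\log^{1-\delta}p$ and $\log^2p$, which we have not closed. Our results are theoretical, and we have not evaluated the algorithms on data.

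## Proofs

We use two consequences of monotonicity and submodularity throughout. First, $f(X\mid A)$ does not increase as $A$ grows. Second, for any sets $G$ and $O=\bigcup_iO_i$,

$$f(O\mid A)\le f(G\mid A)+\sum_if(O_i\mid A\cup G).\tag{3}$$

**Proof:** [of Lemma 1] Order the stations uniformly at random, and cut the plan in rounds. In each round, take every piece with at least two steps. Among the stations of its interior nights, choose the first in the order, and cut at all interior nights spent there. The *depth* of a step is the number of rounds in which its piece is cut. These cuts use distinct stations.

Suppose that $z$ cuts the piece containing step $t$. Then $z$ occurs at an interior night $\tau$ of that piece. If $\tau\ge t$, the nights $t,\dots,\tau$ are all interior. So if $z$ is the $i$-th distinct station in $z_t,z_{t+1},\dots$, it comes first in the random order among the first $i$ of them. This has probability $1/i$. The case $\tau\le t-1$ is symmetric. Hence the expected depth is at most $2\sum_{i\le p}1/i\le k/2$.

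Mark the steps of depth at most $k$. After $k$ rounds, every piece is a single step or has no marked step, so the height is at most $k$. By Markov's inequality, each step is marked with probability at least $1/2$. By submodularity, the marked steps have value at least $\sum_{t\text{ marked}}f(\mathcal P_t\mid\mathcal P_{1:t-1})$. In expectation this is at least half the value of the plan, so some order succeeds. ■

**Proof:** [of Theorem 1] The Base planner has quality $(\alpha,2)$ for $\mathcal H_0$. If $O$ has no marked step, the cheapest unmarked route satisfies (2). If its marked step costs $b$, one of the budgets tried lies between $b$ and $2b+1$. The corresponding candidate $S$ has $\alpha f(S\mid A)\ge f(O\mid A)$ and $C(S)\le2\hat C(O)$.

We need one lemma for each of the other two operations.

**Lemma 2** *If $\Pi_1,\Pi_2$ have quality $(K,\gamma)$ for $\mathcal O_1,\mathcal O_2$, and $\mathcal O_2$ is closed, then Join has quality $(K^+,\gamma^+)$ for $\mathcal O_1\mathcal O_2$.*

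**Proof:** Let $O=O_1O_2$, with the parts meeting at $(z,s)$. If $O$ has no marked step, the cheapest unmarked route suffices. So assume $\hat C(O)\ge1$.

Put $y=f(O_1\mid A)-\gamma\hat C(O_1)$. Since $\hat C(O_1)\le2T$, we have $-12T\le y\le36T$. The largest grid value $x\le y$ satisfies

$$y-x\le\epsilon|y|+\epsilon\le\epsilon f(O\mid A)+2\epsilon\gamma\hat C(O).$$

By (2), the copy of $\Pi_2$ for $(z,x)$ is started no later than night $s$, after a route $S_1$ of score at least $x$. Compare this copy with the route that waits until night $s$ and then follows $O_2$. By closedness, it reports $S_2$ with

$$\mathrm{score}_K(S_2\mid A\cup S_1)\ge f(O_2\mid A\cup S_1)-\gamma\hat C(O_2).$$

Let $S=S_1S_2$. Adding the two scores, and using (3) with $G=S_1$, gives

$$(K+1)f(S\mid A)-C(S)\ge(1-\epsilon)f(O\mid A)-(1+2\epsilon)\gamma\hat C(O).$$

Divide by $1-\epsilon$, and use $C(S)\ge0$ and $(1+2\epsilon)/(1-\epsilon)\le1+5\epsilon$. Then $S$ satisfies (2) for $(K^+,\gamma^+)$, and hence so does the reported route. ■

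**Lemma 3** *If $\Pi$ has quality $(K,\gamma)$ for a closed class $\mathcal O$, then Algorithm 1 has quality $(K^+,\gamma^+)$ for $\mathcal O^*$.*

**Proof:** By induction, $V(t)=\mathrm{score}_{K+1/\epsilon}(R(t)\mid A)$. The function $V$ is nondecreasing, lies in $[0,2^J]$, and $V(t)$ is at least every offer made on night $t$.

Let $O\in\mathcal O^*$ consist of loops $O_i$ and end on night $t_0$. Let $G$ be the union of all loops accepted up to that night. When $(s,S)$ is accepted, $R(s)$ consists of previously accepted loops, and $V$ rises by at least $f(S\mid A\cup R(s))/\epsilon$. By submodularity,

$$f(G\mid A)\le\epsilon V(t_0).\tag{4}$$

Let $O_i$ run from night $a$ to night $b$, and put $\Delta_i=V(b)-V(a)$. We claim that

$$f(O_i\mid A\cup G)\le(1+2\epsilon)\Delta_i+(\gamma+\epsilon)\hat C(O_i).\tag{5}$$

This is trivial if $O_i$ has no marked step. Otherwise, take the least $j\ge0$ with $2^j\ge\Delta_i$, so that $2^j\le2\Delta_i+\hat C(O_i)$. Let $x$ be the largest multiple of $\epsilon2^j$ not exceeding $V(a)$. Then

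$$x\le V(b-1)\le V(a)+2^j\le x+2^{j+1},$$

so the pair $(j,x)$ is used on night $b$. Its copy was started on a night $s\le a$ with $V(s)\ge x\ge V(a)-\epsilon2^j$. Compare it with the route that waits until night $a$ and then follows $O_i$. Since $R(s)\subseteq G$, its offer shows that

$$V(b)\ge V(a)-\epsilon2^j+f(O_i\mid A\cup G)-\gamma\hat C(O_i).$$

This gives (5). As $\sum_i\Delta_i=V(t_0)$, inequalities (3), (4) and (5) yield

$$f(O\mid A)-\gamma^+\hat C(O)\le(1+3\epsilon)V(t_0)\le\mathrm{score}_{K^+}(R(t_0)\mid A).\qquad■$$

We return to the theorem. By (1) and the two lemmas, $3k$ operations give a planner for $\mathcal H_k$. Since $(1+5\epsilon)^{3k}\le e$, its quality satisfies

$$K\le e\,(\alpha+3k/\epsilon)=e\,(\alpha+45k^2),\qquad\gamma\le2e<6.$$

Run it from every station on night $0$, with empty context. Lemma 1, applied to an optimal plan, gives $O\in\mathcal H_k$ with $f(O)\ge18T$ and $\hat C(O)\le2T$. Hence some reported route $S$ satisfies

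$$Kf(S)\ge C(S)+6T\ge C(S)+B.$$

Every marked step of $S$ costs at most $B$. Partition the marked steps greedily into $m$ maximal consecutive groups, such that the subroute spanned by each group costs at most $B$. The subroute from the first step of one group through the first step of the next costs more than $B$, and each step lies in at most two such subroutes. Thus $m\le1+2C(S)/B$, and so $Kf(S)\ge mB/2$.

By subadditivity, some group has value at least $B/(2K)=W/(72K)\ge OPT/(144K)$. Waiting before and after its subroute gives a feasible plan.

It remains to count calls. The Base planner makes $O(p^2\log T)$ calls per step. Join runs $O(p\epsilon^{-1}\log(T/\epsilon))$ copies of its inputs. Repeat runs at most $(J+1)(2/\epsilon+1)$ copies at a time, because $V$ is monotone and a pair $(j,x)$ that falls out of use never returns. After $3k$ operations there are $(p\log nT)^{O(\log p)}$ calls per step. Finally, $OPT$ is within a factor $nT$ of the best single feasible observation, so $O(\log nT)$ guesses of $W$ suffice. ■

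**Proof:** [of Corollary 1] Belgi & Nutov (2026, Theorem 3) give a deterministic polynomial-time $O(\log N)$-approximation for monotone submodular orienteering in directed graphs on $N$ vertices, with given endpoints and a strict budget.

If $\log T\le\log^2p$, apply it to the time-expanded graph. This graph has a copy of $\mathcal V$ for each step, zero-length arcs between consecutive copies of each station, and an added source and sink. The factor is $O(\log nT)=O(\log n+\log^2p)$.

Otherwise, use it as the black box in Theorem 1, with $\alpha=O(\log n)$. Now $\log p<\sqrt{\log T}$, so both $p^{O(\log p)}$ and $(\log nT)^{O(\log p)}$ are polynomial in $nT$. ■

**Proof:** [of Theorem 2] The main step is the following lemma.

**Lemma 4** *Algorithm 2 returns $S$ with $(K+8\log K+17)f(S\mid A)\ge f(O\mid A)$ for every $O\in\mathcal O^*$ from $(z,s_0)$ to $(z,t_0)$.*

**Proof:** *The clock.* An acceptance with gain $g$ raises the current value of $V$ by more than $g/2$, so $f(G\mid A)\le2v$. Since $R(s)\subseteq G$ at all times, we also have $f(R(t_0)\mid A)\ge v$.

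Let $O_i$ be a loop of $O$, from night $a$ to night $b$, and let $\ell_i=V(b)-V(a)$. When the pair $(a,b)$ was examined, its gain satisfied $g\le2\ell_i$, whether or not it was accepted. Therefore

$$f(O_i\mid A\cup G)\le2K\ell_i,\qquad\sum_i\ell_i=v.\tag{6}$$

If $v=0$, then $f(O\mid A)=0$ by (3). So assume $v>0$.

*The recursion.* Fix a shift. Let $I_i$ be the smallest interval of the repeated bisection of $[0,2v)$ that contains the points of both ends of $O_i$. Call $O_i$ *kept* if $\ell_i\ge v/(KT)$ and $|I_i|\le K\ell_i$.

Suppose that $Split(I,s,t,A')$ returns $S$, where $A'\supseteq A\cup G$. Let $Q$ be the union of the kept loops lying between nights $s$ and $t$. We claim that

$$f(Q\mid A'\cup S)\le Kf(S\mid A')+4\sum_{O_i\text{ in }Q}|I_i|.\tag{7}$$

We use induction on $I$. If $|I|\le v/(KT)$, then $Q$ is empty. If $x_s$ and $x_t$ lie in one half, the claim is inherited from that half.

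Otherwise, at most one loop of $Q$ contains step $c+1$. If there is one, its interval $I_i$ equals $I$, and we let $S^*$ be the alternative given by its two ends. If there is none, let $S^*$ be the default. Let $E$ be the last term of (7), restricted to the loops that do not contain step $c+1$. Apply the induction hypothesis to the two halves, and the guarantee of $Loop$ to the crossing loop if it exists. The gains of the parts add up to $f(S^*\mid A')$, so

$$f(Q\mid A'\cup S^*)\le Kf(S^*\mid A')+E.$$

If $S=S^*$, we are done. If not, we use

$$f(Q\mid A'\cup S)\le f(Q\mid A')\le(K+1)f(S^*\mid A')+E.\tag{8}$$

If $S^*$ is the default, it lost by a factor exceeding $1+1/K$. Then $(K+1)f(S^*\mid A')\le Kf(S\mid A')$, and (7) follows.

If $S^*$ is an alternative, the selection rule gives $f(S^*\mid A')\le(1+1/K)f(S\mid A')$. Put $y=\max\{0,f(Q\mid A')-E\}$. By (6), $y\le2K|I|$. By (8),

$$Kf(S\mid A')\ge\Big(\frac K{K+1}\Big)^2y\ge y-\frac{2y}K\ge y-4|I|.$$

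The term $4|I|$ is the contribution of the crossing loop to (7). This proves the claim.

*The shift.* Choose $\sigma$ uniformly from $[0,v)$. For an interval length $D$ of the bisection, $|I_i|\ge D$ requires a multiple of $D/2$ to separate the ends of $O_i$. Since $D/2$ divides $v$, this has probability at most $2\ell_i/D$. Using (6), we bound three losses, with values taken in the context $A\cup G$.

- There are at most $T$ nonempty loops, so those with $\ell_i<v/(KT)$ have total value at most $2v$.
- Any other loop fails to be kept with probability at most $2/K$. The expected total value of these loops is at most $4v$.
- At most $\log K+1$ lengths $D$ lie in $(\ell_i,K\ell_i]$. Hence $4\sum_{\text{kept}}|I_i|$ has expectation at most $8v(\log K+1)$.

Combining these with $f(G\mid A)\le2v$, (3) and (7), some shift satisfies

$$f(O\mid A)\le(16+8\log K)\,v+(K+1)f(S_\sigma\mid A\cup G).$$

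The returned route has value at least $v$ and at least $f(S_\sigma\mid A\cup G)$. ■

We now construct, for each $h$, a solver that $K_h$-approximates the best route in $\mathcal H_h$ for given endpoints and context. For $h=0$, try the unmarked route, and also every marked step with every pair of stations that can be connected to the endpoints, calling the black box. This gives $K_0=\alpha$.

For $h>0$, try every station $z$ and every two nights at which the three parts of (1) may meet. Solve the parts in order, adding each to the context of the later ones, and keep the best result. Use the previous solver for the outer parts. For the middle part, use Algorithm 2 with the previous solver as $Loop$. By Lemma 4, and by (3) with $G$ the whole candidate, we may take

$$K_h=K_{h-1}+8\log K_{h-1}+18.$$

Thus $K_k\le\alpha+k(8\log K_k+18)$, which implies $K_k=O(\alpha+k\log k)$. Trying all endpoints and applying Lemma 1 gives the factor $2K_k$.

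$Split$ has depth $O(\log KT)$ and branching $O(T^2)$. So each solver calls the previous one $(nT)^{O(\log nT)}$ times, and there are $k$ levels. ■

**Proof:** [of Theorem 3] (a) We use two known results. Chekuri & Pál (2005, Theorem 4.1), using Halperin & Krauthgamer (2003), show that an $O(\log^{1-\delta}N)$-approximation for submodular orienteering on $N$ vertices gives NP quasi-polynomial Las Vegas algorithms. The conclusion is unchanged if the approximation itself takes quasi-polynomial time. Rohwedder (2026, Lemma 4) reduces this problem, in polynomial time and with a loss of a factor $6$, to maximizing a monotone submodular function $g$ over the source-sink paths of an acyclic graph. In that graph there is no length bound, and every vertex lies on a source-sink path.

Given such a graph, make every vertex a station. List the arcs in topological order of their tails, and create one timestep per arc. In that step the arc has length $0$, and all other moves are forbidden. Set all budgets to $0$, and let $f$ be $g$ applied to the set of visited locations.

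The vertex sets of plans are exactly the vertex sets of directed paths, and each directed path extends to a source-sink path. Each single-step problem has at most one possible move, so an exact black box is trivial. Since $p$ is polynomial in $N$, the claim follows.

(b) Take a 3-CNF formula with $r$ variables. Use two stations, *true* and *false*, and $T=2r$ steps. The stations are at distance $0$ in odd steps and $1$ in even steps. An observation at step $2i$ covers the clauses satisfied by giving variable $i$ the corresponding value. Let $f_T$ count the covered clauses, let $k_T$ be the number of clauses, and let all other $k_t$ be zero.

Plans of cost zero correspond to truth assignments. On a satisfiable formula the optimum is zero, so the algorithm must return an assignment satisfying a $1-\eta$ fraction of the clauses. For $\eta<1/8$ this is NP-hard (Håstad 2001). ■
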